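# When is the Markov Link Method consistent? An exact criterion and the limit of the estimated set

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov Link Method (MLM) estimates the set of calibrations between two tools that are never applied to the same specimen. Loper, Penn, Bakken, Blei and Paninski proved that this set approaches the true calibration, provided the calibration is strictly positive and the subpopulations are linearly independent. We remove both hypotheses and determine what happens. For proportional sample sizes, the estimated set always converges in distribution to an explicit random polytope. From this limit we derive a necessary and sufficient condition for consistency, valid for every rank and every pattern of zeros. Either the MLM recovers the whole identified set at rate $n^{-1/2}$, or it is inconsistent at almost every point of that set. In the second case no estimator of the set is locally uniformly consistent. For almost every design we also prove a finite-sample bound that holds for all calibrations and all sample sizes.

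---

A good calibration is mostly zeros: if two tools classify cells well, most labels of one never correspond to a given label of the other. The consistency theorem for the MLM [1] requires every entry of the calibration to be positive, so it excludes the outcome that an experimenter hopes for.

Some hypothesis is needed, because sampling noise can create constraints that the population does not impose. The estimated set then rules out calibrations about which the data say nothing. We find exactly when this happens, for the estimator as it stands in the theorem of [1].

## 1 Relation to prior work

The theorem of [1] gives sufficient conditions, a one-sided conclusion and no rate. A later version of that paper [2] also gives conditions for consistency.

The underlying question is the stability of a perturbed linear system. Hoffman [3] treated perturbations of the right-hand side. Robinson [4] characterized stability under arbitrary perturbations; here his condition amounts to independent rows and a positive solution. Dantzig, Folkman and Shapiro [5] gave a rank condition that suffices when the perturbed system stays feasible. These results do not decide when the MLM is consistent, since its right-hand side is fitted and is held away from the boundary by a penalty.

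In statistics, Chernozhukov, Hong and Tamer [6] obtain consistent set estimators by enlarging the set of minimizers, and obtain the exact rate under a further sufficient condition. The closest recent work is Voronin's [7]. He gives examples where plug-in estimation of the value of a linear program fails, and constructs a different estimator of that value which is pointwise root-$n$ consistent. He also shows that uniform consistency is impossible in general but possible under a conditioning assumption. The genericity condition in our Theorem 3 is of that kind. Tests for systems with estimated coefficients are developed in [8, 9, 10], and limit laws for known coefficients in [11]. Random limits of inconsistent estimators arise in discrete choice models [12], where the limit takes finitely many set values, and with weak instruments [13].

To our knowledge, the limit law of Theorem 1 and the necessary and sufficient condition of Theorem 2 are new. The proofs borrow the Gaussian limit problem of constrained M-estimation [14], the analytic center [15], conformal decomposition [16] as used in proximity theorems [17], and Le Cam's two-point argument. Correcting a solution with a right inverse is the device of [1].

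## 2 The Markov link model and its estimator

There are $L$ subpopulations. Tool I has $K$ possible readings and tool II has $J$. Let $T$ be the set of $K\times J$ row-stochastic matrices, with zeros allowed. The model has three parts:

1. The design $p^*$, whose row $\ell$ is the law of the reading $X$ of tool I in subpopulation $\ell$.
2. The calibration $q^*\in T$, which is the law of the reading $Y$ of tool II given $X$, in every subpopulation.
3. The matrix $h^*=p^*q^*$, whose row $\ell$ is the law of $Y$ in subpopulation $\ell$.

Write $\Theta(p,h)=\{q\in T:pq=h\}$. The identified set is $\Theta^*=\Theta(p^*,h^*)$. From subpopulation $\ell$ we draw $n_\ell$ readings of $X$ and $m_\ell$ readings of $Y$, all independent. Let $\hat p,\hat h$ be the empirical frequencies. For a fixed $\kappa>0$, the MLM computes

$$\hat q=\arg\max_{q\in T}\ \sum_{\ell,y}m_\ell\hat h_{\ell y}\log(\hat pq)_{\ell y}+\kappa\sum_{x,y}\log q_{xy},\qquad \hat\Theta=\Theta(\hat p,\hat p\hat q).\tag{1}$$

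All distances, including the Hausdorff distance $d_H$, use the entrywise maximum norm $|\cdot|$. The conclusion of the theorem in [1] is

$$\operatorname{dist}(q^*,\hat\Theta)\to0\quad\text{in probability.}\tag{C}$$

It is proved there when $q^*>0$, the rows of $p^*$ are independent, all sample sizes diverge, and each $m_\ell$ is at least a fixed fraction of $\sum_\ell m_\ell$.

We proceed in three steps:

- Section 3 describes how noise in the design acts on $\Theta^*$.
- Section 4 states the limit law, the criterion and the finite-sample bound.
- Section 5 applies the criterion to examples, including perfect calibration.

## 3 The stability problem

Divide the cells $(x,y)$ into three classes.

- $S$ contains the cells where some member of $\Theta^*$ is positive.
- $Z$ contains the cells for which $p^*_{\ell x}>0$ and $h^*_{\ell y}=0$ for some $\ell$. A single subpopulation forces these cells to vanish.
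- $B$ contains the remaining cells. They also vanish on $\Theta^*$, but only through a combination of constraints.

Let $U$ be the space of $K\times J$ matrices with zero row sums, and $U_A$ its subspace supported on a set $A$ of cells. Write $w_A$ for the matrix $w$ with its entries outside $A$ set to zero.

The *analytic center* $q^\circ$ is the maximizer of $\sum_S\log q_{xy}$ over $\Theta^*$. It is positive on $S$, so differences of members of $\Theta^*$ span

$$\mathcal D=\{D\in U_S:p^*D=0\}.$$

The error $\hat p-p^*$ lies in the space $\mathcal E$ of matrices that have zero row sums and vanish wherever $p^*$ does. Define $\mathcal G$ from $h^*$ in the same way.

We will see that, at noise level $t$, the entries of $\hat q$ have orders $1$, $t$ and $t^2$ on $S$, $B$ and $Z$. For $t>0$ and $E\in\mathcal E$ we therefore set

$$R_tw=w_S+t\,w_B+t^2w_Z,\qquad V_t(E)=\{w:R_tw\in U,\ (p^*+tE)R_tw=0\}.$$

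For almost every $E$, the subspace $V_t(E)$ has a limit $V(E)$ as $t\downarrow0$. Lemma 1 computes it from the lowest-order terms of finitely many determinants.

**Definition 1.** The *first-order condition* is

$$ED\in p^*U_S\quad\text{for all }E\in\mathcal E,\ D\in\mathcal D.\tag{F}$$

A direction $D\in\mathcal D$ is *persistent* if $D\in V(E)$ for almost every $E$.

Condition (F) says that the effect of noise on an unidentified direction can be cancelled, to first order, using only cells in $S$. It is bilinear, so it can be checked on bases of $\mathcal E$ and $\mathcal D$. Persistence asks for exact solutions $D(t)\in U$ of $(p^*+tE)D(t)=0$ that tend to $D$ and are $o(t)$ on $B$ and $o(t^2)$ on $Z$. The persistent directions form a subspace of $\mathcal D$.

## 4 The limit of the estimated set

In Theorems 1 and 2, the pair $(p^*,q^*)$ is arbitrary, and $n\to\infty$ with $n_\ell/n\to\alpha_\ell$ and $m_\ell/n\to\beta_\ell$, where $\alpha_\ell,\beta_\ell\in(0,\infty)$. Then $\sqrt n(\hat p-p^*,\hat h-h^*)$ converges in distribution to a centered Gaussian pair $(\mathbf E,\mathbf G)$, which is nondegenerate on $\mathcal E\times\mathcal G$.

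Put $\langle M,M'\rangle_*=\sum_{h^*_{\ell y}>0}\beta_\ell M_{\ell y}M'_{\ell y}/h^*_{\ell y}$. This is an inner product on $\mathcal G$. For $(E,G)\in\mathcal E\times\mathcal G$, consider maximizing

$$-\tfrac12\|G-Eq-p^*v\|_*^2+\kappa\sum_S\log q_{xy}+\kappa\sum_B\log v_{xy}\tag{2}$$

over $q\in\Theta^*$ positive on $S$ and $v\in U_{S\cup B}$ positive on $B$. By Lemma 2 a maximizer exists, and $q$ and $v_B$ are unique. Let $u(E,G)$ be the positive matrix that equals $q$ on $S$, equals $v$ on $B$, and equals $\kappa/a_{xy}$ on $Z$, where

$$a_{xy}=\sum_{\ell:\,h^*_{\ell y}=0}\beta_\ell\,p^*_{\ell x}.$$

Finally, define

$$\Theta_\infty(E,G)=\{w_S:\ w\ge0,\ w-u(E,G)\in V(E)\}.$$

**Theorem 1 (limit law).** *The set $\hat\Theta$ converges in distribution, in the Hausdorff metric, to the random polytope $\Theta_\infty(\mathbf E,\mathbf G)\subseteq\Theta^*$.*

**Theorem 2 (exact criterion).**

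*(a) The conclusion (C) holds if and only if (F) holds and $q^*-q^\circ$ is persistent.*

*(b) If every $D\in\mathcal D$ is persistent, then $d_H(\hat\Theta,\Theta^*)=O_P(n^{-1/2})$.*

*(c) Otherwise, the calibrations $q^*\in\Theta^*$ that satisfy (C) lie in a proper affine subspace of the affine hull of $\Theta^*$. Moreover, there is a sequence of Markov link models with $(p_n,h_n)=(p^*,h^*)+O(n^{-1/2})$ such that no estimator of the identified set is Hausdorff consistent both at $(p^*,h^*)$ and along this sequence.*

*(d) Suppose that $p^*>0$, or that $h^*>0$ and $p^*$ has independent rows. Then (C), (F) and $d_H(\hat\Theta,\Theta^*)=O_P(n^{-1/2})$ are equivalent.*

The criterion does not involve $\kappa$, $\alpha$ or $\beta$. A failure therefore cannot be repaired by another fixed penalty or by other sampling proportions.

The last theorem shows that the designs permitting a failure are exceptional, and it allows arbitrary sample sizes. Let $A(p)$ be the matrix of the surjective map

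$$(D,M)\mapsto(D\mathbf 1,\ pD-M),\qquad D\in\mathbb R^{K\times J},\ M\in\mathbb R^{L\times J}.$$

Call $p^*$ *generic* if every maximal minor of $A(p)$ that vanishes at $p^*$ vanishes on all of $p^*+\mathcal E$. Within each pattern of zeros, the nongeneric designs lie in the zero sets of finitely many nonzero polynomials, so they have measure zero.

**Theorem 3 (arbitrary sample sizes).** *Let $m=\min_\ell m_\ell$ and $\epsilon=|\hat p-p^*|+|\hat h-h^*|+\sqrt{\kappa/m}$. Then $d_H(\hat\Theta,\Theta^*)\le C\epsilon$ almost surely in each of two cases:*

*(a) The design is generic and $q^*\in T$ is arbitrary. Here $C$ depends only on $p^*$ and $J$.*

*(b) The design has independent rows and $\Theta^*$ contains a positive matrix. Here $C$ depends only on $p^*$ and $h^*$.*

In both cases $\mathbb E\,d_H(\hat\Theta,\Theta^*)=O(N^{-1/2})$, where $N$ is the smallest sample size. Case (b) contains the theorem of [1], makes it two-sided and quantitative, and removes its condition on the proportions of the $m_\ell$.

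## 5 Worked examples

When $J=2$ we identify a member of $T$ or $U$ with its first column.

**Example 1 (a binary second tool).** Let $J=2$ and $p^*>0$. Let $P$ consist of the columns $x$ of $p^*$ for which both cells of row $x$ lie in $S$. Then $\mathcal D=\ker P$, and $p^*U_S$ is the range of $P$. A nonzero $D\in\mathcal D$ is not a constant vector, so $\{ED:E\in\mathcal E\}=\mathbb R^L$. By Theorem 2(d), the MLM is consistent exactly when $P$ has full row rank or full column rank.

For instance, take

$$p^*=\frac18\begin{pmatrix}3&3&2\\1&1&6\end{pmatrix},\qquad q^*=(\tfrac12,\tfrac12,0).$$

Then $\Theta^*=\{(a,1-a,0):0\le a\le1\}$, and $P$ is a $2\times2$ matrix of rank one. So (C) fails at every point of $\Theta^*$.

**Example 2 (perfect calibration).** Let $J=K$ and $q^*=I$, and suppose $p^*$ has no zero column. Then *(C) fails exactly when two columns of $p^*$ are proportional and have at least two nonzero entries each.*

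To see this, write column $x$ as $\mu_xz_x$, with $z_x$ a probability vector. If $q\in\Theta^*$, then $\sum_x\mu_xq_{xy}z_x=\mu_yz_y$ and $\sum_x\mu_xq_{xy}=\mu_y$. Expanding the square gives $\sum_{x,y}\mu_xq_{xy}\|z_x-z_y\|_2^2=0$. The matrix $q'_{xy}\propto\mu_y1\{z_x=z_y\}$ belongs to $\Theta^*$, so $S=\{(x,y):z_x=z_y\}$. In particular, column $x$ of any matrix in $p^*U_S$ is a multiple of $z_x$.

Suppose $z_x=z_{x'}$ for some $x\ne x'$, and this vector is positive at $\ell$ and at another coordinate. Take $E=e_\ell(e_x-e_{x'})^\top$ and $D=I-q'$. Column $x$ of $ED$ is $e_\ell$, so (F) fails.

If there is no such pair, each nonzero row $x$ of a matrix $D\in\mathcal D$ corresponds to a column of $p^*$ supported on a single $\ell$. Multiplying that row by $p^*_{\ell x}/(p^*+tE)_{\ell x}$ shows that $D$ is persistent, and Theorem 2(b) applies.

In the failing case, even the most favorable member of $\hat\Theta$ understates the agreement of the tools by a fixed amount, with probability bounded away from zero.

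**Example 3 (persistence cannot be omitted).** Let $J=2$, let every entry of $h^*$ be $1/2$, and take

$$p^*=\frac16\begin{pmatrix}2&2&2&0\\2&2&0&2\\0&0&3&3\\0&0&3&3\end{pmatrix}.$$

Here $\Theta^*=\{(a,1-a,\frac12,\frac12):0\le a\le1\}$, and $S$ contains every cell. Each $ED$ is supported on the first two coordinates. The range of $p^*$ contains $(1,1,0,0)$ and $(1,-1,0,0)$, so (F) holds.

For almost every $E$, both diagonal blocks of $p^*+tE$ are invertible for small $t>0$, so $V(E)=\{0\}$. Thus (C) holds for $a=1/2$ and for no other value, although all values generate the same data distribution.

## 6 Conclusions

For proportional sample sizes, Theorem 2 settles the consistency of the MLM at every design and calibration, and Theorem 1 describes the output when consistency fails. For almost every design, zeros in the calibration are harmless. Failure requires an exact algebraic relation in the design, such as two cell types that appear in the same ratio in all subpopulations.

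Our necessity statements do not cover sample sizes of different orders. The alphabets are fixed throughout, and the constant in Theorem 3(a) may be large near a nongeneric design. Like the theorem of [1], our results concern the empirical $\hat p$ and not its pseudocount variant.

## A Proofs of the theorems

We use the following notation and facts. The three lemmas follow the proofs of the theorems and do not depend on them.

- Write $p=p^*$, $h=h^*$, $\hat g=\hat p\hat q$, $t=n^{-1/2}$ and $\hat u=R_t^{-1}\hat q$. Quotients of matrices are entrywise, and an unmarked sum runs over all entries.
- If $p'$ has independent rows, its right inverse is $p'^\dagger=p'^\top(p'p'^\top)^{-1}$.
- A *path to $(E,G)$* is a deterministic sequence $\hat p=p+tE_n$, $\hat h=h+tG_n$ with $(E_n,G_n)\to(E,G)$ in $\mathcal E\times\mathcal G$. These matrices are stochastic for large $n$, so (1) applies to them. Implied constants may depend on the path.
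- By the definition of $Z$, we have $Eq\in\mathcal G$ and $pv\in\mathcal G$ whenever $E\in\mathcal E$, $q\in\Theta^*$ and $v\in U_{S\cup B}$. Every row contains a cell of $S$.
- Hoffman's bound [3] gives a constant $H$ with $\operatorname{dist}(q,\Theta^*)\le H|pq-h|$ for all $q\in T$.

The maximizer $\hat q$ is unique and positive. Differentiate (1) along $D\in U$, and use that the rows of $\hat pD$ sum to zero:

$$\sum_{\ell,y}m_\ell\,\frac{\hat g_{\ell y}-\hat h_{\ell y}}{\hat g_{\ell y}}\,(\hat pD)_{\ell y}=\kappa\sum D/\hat q\qquad(D\in U).\tag{3}$$

Taking $D=q-\hat q$ with $q\in\hat\Theta$ gives

$$\sum q/\hat q=KJ\qquad(q\in\hat\Theta).\tag{4}$$

### Proof of Theorem 1

Let $\mathcal O$ be the set in Lemma 1. Fix a path to $(E,G)\in\mathcal O\times\mathcal G$, put $u=u(E,G)$, and define

$$P_n=\{w\ge0:w-\hat u\in V_t(E_n)\},\qquad P(E,G)=\{w\ge0:w-u\in V(E)\}.$$

Then $\hat\Theta=R_tP_n$. By Lemma 2, $\hat u\to u>0$. By Lemma 1, the orthogonal projector $\Pi_n$ onto $V_t(E_n)$ converges to the projector onto $V(E)$.

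By (4), $\sum w/\hat u=KJ$ on $P_n$, so the sets $P_n$ are uniformly bounded. Any subsequential limit of points of $P_n$ lies in $P(E,G)$.

Conversely, let $w\in P(E,G)$ and $0<\tau<1$. The matrices $\hat u+(1-\tau)\Pi_n(w-u)$ converge to the positive matrix $\tau u+(1-\tau)w$, so they eventually lie in $P_n$. Since $\tau$ is arbitrary, $P_n\to P(E,G)$ in Hausdorff distance. In particular, $P(E,G)$ is a polytope and

$$\sum w/u(E,G)=KJ\qquad(w\in P(E,G)).\tag{5}$$

As $R_tw\to w_S$ uniformly on bounded sets, $\hat\Theta\to\Theta_\infty(E,G)$. By Lemma 2, each $q\in\hat\Theta$ satisfies $|pq-h|\le|(p-\hat p)q|+|\hat g-h|=O(t)$. Hoffman's bound gives

$$\sup_{q\in\hat\Theta}\operatorname{dist}(q,\Theta^*)=O(t),\tag{6}$$

so $\Theta_\infty(E,G)\subseteq\Theta^*$. Convergence holds along every path, so a diagonal argument shows that $\Theta_\infty$ is continuous on $\mathcal O\times\mathcal G$.

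By Skorokhod's representation theorem, we may assume that the rescaled errors converge almost surely to $(\mathbf E,\mathbf G)$. Since $\mathbf E\in\mathcal O$ almost surely, the theorem follows. □

### Proof of Theorem 2

The map $\Theta_\infty$ is continuous and the Gaussian limit has full support. By Theorem 1, (C) is therefore equivalent to

$$q^*\in\Theta_\infty(E,G)\quad\text{for all }(E,G)\in\mathcal O\times\mathcal G.\tag{7}$$

Likewise, continuity of $V$ shows that a persistent direction lies in $V(E)$ for every $E\in\mathcal O$.

We first note a consequence of (F). In the optimality conditions of Lemma 2, equation (9) makes $\lambda$ orthogonal to $pU_S$. Under (F), equation (10) then reads $\sum_SD/q=0$ for all $D\in\mathcal D$, which characterizes $q^\circ$. Thus

$$\text{(F) implies }u(E,G)_S=q^\circ\text{ for all }(E,G).\tag{8}$$

**(a), sufficiency.** Suppose (F) holds and $q^*-q^\circ$ is persistent. By (8), the matrix $w=u(E,G)+q^*-q^\circ$ is nonnegative and has $w_S=q^*$. It lies in $P(E,G)$ for every $E\in\mathcal O$, which proves (7).

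**(a), necessity of (F).** Assume (7). With the notation of Lemma 3, fix $\lambda\in\Lambda^-$ and $E\in\mathcal O$. Take the corresponding $G$, and put $q=u(E,G)_S$. By (7) and (5), $\sum_Sq^*/q\le KJ$. For any $q'\in\Theta^*$, equation (10) with $D=q'-q^*$ gives

$$\langle\lambda,E(q'-q^*)\rangle_*=\kappa\sum_S(q^*-q')/q\le\kappa KJ.$$

The left side is linear in $E$ and bounded above on the dense set $\mathcal O$, so it vanishes identically. The set $\Lambda^-$ spans $\Lambda$, and the differences $q'-q^*$ span $\mathcal D$. Hence every $ED$ is orthogonal to $\Lambda$. Since $ED\in\mathcal G$, this means $ED\in pU_S$.

**(a), necessity of persistence.** Continue to assume (7), and fix $\lambda\in\Lambda^-$ and $E\in\mathcal O$. Let $\bar u$ equal $q^\circ$ on $S$, $v^\lambda$ on $B$, and $\kappa/a$ on $Z$. By Lemma 3 and (8), for each $s>0$ there is a $G_s$ with $u(sE,G_s)=\bar u$.

By (7), some $w^s\in P(sE,G_s)$ has $w^s_S=q^*$. By (5), the matrices $w^s$ are bounded uniformly in $s$. Since $V(sE)=R_sV(E)$, the subspace $V(E)$ contains

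$$R_s^{-1}(w^s-\bar u)=q^*-q^\circ+s^{-1}(w^s-\bar u)_B+s^{-2}(w^s-\bar u)_Z.$$

Letting $s\to\infty$ gives $q^*-q^\circ\in V(E)$.

**(b).** Fix a path to a point of $\mathcal O\times\mathcal G$. By (6), there are $q_n\in\Theta^*$ with $\hat q-q_n=O(t)$. For large $n$ we have $E_n\in\mathcal O$, so $\mathcal D\subseteq V(E_n)$. Lemma 1 then gives, uniformly in $q'\in\Theta^*$,

$$d:=\Pi_n(q'-q_n)=q'-q_n+O(t).$$

Thus $\hat u+d$ equals $q'+O(t)$ on $S$ and $\hat u+O(t)$ elsewhere, and all its entries are at least $-ct$ for some constant $c$. The entries of $\hat u$ are bounded away from zero. For a large enough constant $c'$ and all large $n$, the matrix

$$w=(1-c't)(\hat u+d)+c't\,\hat u$$

is therefore nonnegative and lies in $P_n$. So $R_tw\in\hat\Theta$ and $R_tw=q'+O(t)$.

Together with (6), this gives $d_H(\hat\Theta,\Theta^*)=O(t)$ along the path. In the Skorokhod representation, $\sqrt n\,d_H(\hat\Theta,\Theta^*)$ is almost surely bounded, and so it is tight.

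**(c).** The first claim follows from (a), because the persistent directions form a proper subspace of $\mathcal D$. In particular, (7) fails for some member of $\Theta^*$, so $\Theta_\infty(E,G)\ne\Theta^*$ for some $(E,G)\in\mathcal O\times\mathcal G$.

Apply (1) along the path $(p+tE,h+tG)$, and set $p_n=\hat p$ and $h_n=\hat p\hat q$. This is a Markov link model, and its identified set converges to $\Theta_\infty(E,G)$.

We have $p_n-p=O(t)$, with no change of support. By Lemma 2, $h_n-h=O(t)$, and $h_n=O(t^2)$ where $h$ vanishes. Corresponding rows thus have squared Hellinger distance $O(1/n)$. There are $O(n)$ independent observations, so the Hellinger affinity of the two data distributions stays bounded away from zero. Their total variation distance stays bounded away from one.

An estimator consistent under both would yield a test whose two error probabilities tend to zero: choose the model whose identified set is closer to the estimate. This contradicts the total variation bound.

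**(d).** By (a) and (b), it suffices to show that (F) makes every $D\in\mathcal D$ persistent. We may assume $\mathcal D\ne\{0\}$.

Suppose $p>0$, and let $z$ be a nonzero column of a member of $\mathcal D$. Since $pz=0$, the vector $z$ is not constant, so $\{Ez:E\in\mathcal E\}=\mathbb R^L$. Hence (F) forces $p$ to have independent rows. Under either hypothesis of (d), then, $p$ has independent rows and $Z$ is a possibly empty union of whole columns.

Given $D$ and $E$, use (F) to choose $D'\in U_S$ with $pD'=-ED$. For small $t$, put

$$D(t)=D+tD'-t^2(p+tE)^\dagger ED'.$$

This matrix has zero row sums and satisfies $(p+tE)D(t)=0$. It is $O(t^2)$ on $B$, and it vanishes on $Z$ because the corresponding columns of $D$ and $D'$ vanish. So $R_t^{-1}D(t)\to D$, and $D$ is persistent. □

### Proof of Theorem 3

Since $d_H\le1$, we may assume that $\epsilon$ is below a small constant. Almost surely, $\hat p\in p+\mathcal E$. The constant $C$ may change from line to line.

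**(a).** An *elementary vector* of a subspace is a nonzero member of minimal support. By [16], every member of a subspace of $\mathbb R^k$ is a sum of at most $k$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of the sum. We apply this to

$$\ker A(p')=\{(D,p'D):D\in U\},\qquad k=(K+L)J.$$

By Cramer's rule, the nonzero entries of an elementary vector are proportional, up to sign, to maximal minors of $A(p')$. By genericity, on a neighborhood of $p$ in $p+\mathcal E$, each minor is either identically zero or bounded away from zero. On that neighborhood, the ratio of any two nonzero entries of an elementary vector is at most some constant $\chi$ in absolute value.

We first bound $\hat g-h$. Decompose $(\hat q-q^*,\hat g-\hat pq^*)\in\ker A(\hat p)$, and let $(D,M)$ be a summand with $M\ne0$. Let $\eta$ be the smallest nonzero $|M_{\ell y}|$, and put $\delta=|\hat h-\hat pq^*|\le K\epsilon$.

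The agreement of signs gives $D\le\hat q$ entrywise, so the right side of (3) is at most $\kappa KJ$. Suppose $\eta>\delta$. Wherever $M_{\ell y}\ne0$, the difference $\hat g_{\ell y}-\hat h_{\ell y}$ then has the sign of $M_{\ell y}$ and modulus at least $\eta-\delta$. Since $\hat g\le1$, the left side of (3) is at least $m(\eta-\delta)^2$. In every case,

$$|M|\le\chi\eta\le\chi\left(\delta+\sqrt{\kappa KJ/m}\right).$$

Adding the summands gives $|\hat g-\hat pq^*|\le C\epsilon$, and so $|\hat g-h|\le C\epsilon$.

Next, take $p'$ in the neighborhood and $q,q'\in T$. Decompose $(q'-q,p'q'-p'q)$, and add to $q$ the first components of those summands whose second component is nonzero. The result $\tilde q$ lies entrywise between $q$ and $q'$, has unit row sums, and satisfies $p'\tilde q=p'q'$. Each added summand has norm at most $\chi|p'q'-p'q|$, so

$$\operatorname{dist}\big(q,\Theta(p',p'q')\big)\le k\chi\,|p'q'-p'q|.$$

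Apply this with $(p',q')=(\hat p,\hat q)$ for $q\in\Theta^*$, and with $(p',q')=(p,q^*)$ for $q\in\hat\Theta$. In both cases the right side is at most $C\epsilon$.

**(b).** Let $q^+\in\Theta^*$ have all entries at least $c>0$. For small $\epsilon$, the matrix $\hat p^\dagger$ is bounded, and $\bar q=q^++\hat p^\dagger(\hat h-\hat pq^+)$ lies in $T$ and satisfies $\hat p\bar q=\hat h$. Taking $D=\hat q-\bar q$ in (3) gives $m|\hat g-\hat h|^2\le\kappa KJ$, so $|\hat g-h|\le C\epsilon$. By Hoffman's bound, every point of $\hat\Theta$ is within $C\epsilon$ of $\Theta^*$.

For $q\in\Theta^*$ and $0\le\tau\le1$, put $q^\tau=(1-\tau)q+\tau q^+$ and $\tilde q=q^\tau+\hat p^\dagger(\hat g-\hat pq^\tau)$. The correction has zero row sums and norm at most $C\epsilon$, uniformly in $\tau$. With $\tau=C\epsilon/c$ we get $\tilde q\ge0$. Thus $\tilde q\in\hat\Theta$ and $|\tilde q-q|\le\tau+C\epsilon$. □

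### Lemmas

**Lemma 1.** *There is an open set $\mathcal O\subseteq\mathcal E$, invariant under positive scaling and with null complement, on which $V(E)=\lim_{t\downarrow0}V_t(E)$ exists and is continuous. The orthogonal projectors onto $V_t(E)$ and $V(E)$ differ by $O(t)$, locally uniformly on $\mathcal O$. Also, $V(sE)=R_sV(E)$ for $s>0$.*

*Proof.* The space $V_t(E)$ is the kernel of a matrix whose entries are polynomials in $(t,E)$. Let $r$ be the largest rank of this matrix, and choose $r$ rows that are independent at some point. Write their exterior product as $t^j\omega(t,E)$, where $\omega$ is polynomial and $\omega(0,\cdot)$ is not identically zero. The set $\mathcal O_0=\{E:\omega(0,E)\ne0\}$ is open and has null complement.

If $t\ne0$ and $\omega(t,E)\ne0$, the row space has Plücker vector $\omega(t,E)$. The Grassmannian is a closed embedded submanifold of projective space. Hence the row space and its orthogonal complement extend smoothly to a neighborhood of $(0,E)$ for each $E\in\mathcal O_0$. This gives the limit, its continuity and the $O(t)$ bound on $\mathcal O_0$.

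Since $R_sR_t=R_{st}$, we have $V_t(sE)=R_sV_{st}(E)$. This identity extends the conclusions to $\mathcal O=\bigcup_{s>0}s\mathcal O_0$ and proves the last claim. □

**Lemma 2.** *Problem (2) has a maximizer, and $q$ and $v_B$ are unique. An admissible pair $(q,v)$ is a maximizer exactly when $\lambda=G-Eq-pv$ satisfies*

$$\langle\lambda,pD\rangle_*+\kappa\sum_BD/v=0\qquad(D\in U_{S\cup B}),\tag{9}$$

$$\langle\lambda,ED\rangle_*+\kappa\sum_SD/q=0\qquad(D\in\mathcal D).\tag{10}$$

*Along any path to $(E,G)$, we have $\hat g-h=O(t)$, $\hat g_{\ell y}=O(t^2)$ wherever $h_{\ell y}=0$, and $\hat u\to u(E,G)$.*

*Proof.* The objective is concave on a relatively open convex domain, and (9) and (10) are its stationarity equations. Strict concavity of the logarithm gives uniqueness of $q$ and $v_B$. Existence will follow from the convergence argument, since every $(E,G)$ has a path.

*Orders of magnitude.* For small $t$, choose $\bar q\in T$ equal to $t$ on $B$, to $t^2$ on $Z$, and to $q^\circ+O(t)$ on $S$. Then $\bar g=\hat p\bar q$ equals $h+O(t)$, and equals $t^2$ wherever $h$ vanishes. Equation (3) with $D=\hat q-\bar q$ becomes

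$$\sum_{\ell,y}m_\ell\,\frac{(\hat g_{\ell y}-\hat h_{\ell y})(\hat g_{\ell y}-\bar g_{\ell y})}{\hat g_{\ell y}}+\kappa\sum\bar q/\hat q=\kappa KJ.\tag{11}$$

Choose $c$ with $|\hat h-h|\le ct$ and $|\bar g-h|\le ct$. Write $e=|\hat g_{\ell y}-h_{\ell y}|$, and consider the fraction in (11).

- If $h_{\ell y}=0$, then $\hat h_{\ell y}=0$ and the fraction equals $\hat g_{\ell y}-t^2$.
- If $h_{\ell y}>0$ and $e\ge2ct$, the two factors have the same sign and modulus at least $e/2$. The fraction is at least $e^2/4$.
- If $h_{\ell y}>0$ and $e<2ct$, then $\hat g_{\ell y}\ge h_{\ell y}/2$ for small $t$. Both the fraction and $e^2$ are $O(t^2)$.

Since $m_\ell t^2\to\beta_\ell>0$, it follows that

$$t^{-2}\sum_{h_{\ell y}>0}(\hat g_{\ell y}-h_{\ell y})^2+t^{-2}\sum_{h_{\ell y}=0}\hat g_{\ell y}+\sum\bar q/\hat q=O(1).$$

This proves the bounds on $\hat g$ and shows that the entries of $\hat u$ are bounded away from zero. For $(x,y)\in Z$, choose $\ell$ with $p_{\ell x}>0=h_{\ell y}$. Then $\hat p_{\ell x}\hat q_{xy}\le\hat g_{\ell y}$, so $\hat q_{xy}=O(t^2)$. Hoffman's bound gives $q_n\in\Theta^*$ for which $v_n=(\hat q-q_n)/t$ is bounded. In particular $\hat q_B=O(t)$, so $\hat u$ is bounded.

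*The limit.* Pass to any subsequence along which $(q_n,v_n,\hat u)\to(q,v,u)$. Then $u>0$, $u_S=q\in\Theta^*$, $v\in U_{S\cup B}$ and $u_B=v_B$. Also,

$$(\hat h-\hat g)/t=G_n-E_n\hat q-pv_n\to\lambda:=G-Eq-pv.$$

For some $\lambda_n\to\lambda$, equation (3) can therefore be written

$$\kappa\sum D/\hat q+t^{-1}\langle\lambda_n,\hat pD\rangle_*=\sum_{h_{\ell y}=0}m_\ell(\hat pD)_{\ell y}\qquad(D\in U).$$

We take limits at three scales.

- Multiplying by $t^2$ gives $\kappa\sum_ZD/u=\sum_Za_{xy}D_{xy}$. The entries $D_Z$ are arbitrary, so $u=\kappa/a$ on $Z$.
- For $D\in U_{S\cup B}$ the right side vanishes. Multiplying by $t$ gives (9).
- For $D\in\mathcal D$ the right side vanishes and $\hat pD=tE_nD$. The limit is (10).

Thus $(q,v)$ maximizes (2) and $u=u(E,G)$. Every subsequential limit of $\hat u$ is the same, so the whole sequence converges. □

**Lemma 3.** *Let $\Lambda$ be the orthogonal complement of $pU_S$ in $(\mathcal G,\langle\cdot,\cdot\rangle_*)$. There is a nonempty open subset $\Lambda^-$ of $\Lambda$, and for each $\lambda\in\Lambda^-$ a matrix $v^\lambda\in U_{S\cup B}$, with the following property. For every $E\in\mathcal E$ there is a $G\in\mathcal G$ such that $u(E,G)_B=v^\lambda_B$ and $q=u(E,G)_S$ satisfies (10) with this $\lambda$.*

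*Proof.* For each cell $i\in B$, choose $D^i\in U_{S\cup\{i\}}$ with entry $1$ at $i$. Let $b_i$ be the orthogonal projection of $pD^i$ onto $\Lambda$.

Suppose $\sum_ic_ib_i=0$ for some nonzero $c\ge0$. Then $p(\sum_ic_iD^i+D')=0$ for some $D'\in U_S$. Adding a small positive multiple of $\sum_ic_iD^i+D'$ to $q^\circ$ gives a member of $\Theta^*$ that is positive somewhere in $B$. This contradicts the definition of $S$.

So the convex hull of the $b_i$ excludes zero. By strict separation, the open set

$$\Lambda^-=\{\lambda\in\Lambda:\langle\lambda,pD^i\rangle_*<0\text{ for all }i\in B\}$$

is nonempty. If $B$ is empty, it is all of $\Lambda$.

For $\lambda\in\Lambda^-$, put $v^\lambda=-\kappa\sum_{i\in B}D^i/\langle\lambda,pD^i\rangle_*$. This matrix is positive on $B$. It satisfies (9), because $U_S$ and the $D^i$ span $U_{S\cup B}$.

Given $E$, let $q$ maximize $\langle\lambda,Eq\rangle_*+\kappa\sum_S\log q_{xy}$ over $\Theta^*$. Then $q$ is positive on $S$ and satisfies (10). Set $G=\lambda+Eq+pv^\lambda\in\mathcal G$. By Lemma 2, the pair $(q,v^\lambda)$ maximizes (2) for this $(E,G)$. □
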